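# Stability of Local Minimax Points under Rough Gaussian Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local minimax point that satisfies the Jacobian uniqueness condition of Dai and Zhang survives small $\mathcal C^2$ perturbations. We ask what becomes of it when a Gaussian field of Matérn smoothness $\nu$ is added to the objective. The answer is not monotone in $\nu$. Firstly, for $1<\nu<2$, almost surely no point satisfying the linear independence constraint qualifications is a local minimax point, unless one of the two players is at a vertex. This holds for every $\mathcal C^2$ objective and every nonzero amplitude, although the noise is continuously differentiable. Secondly, for $0<\nu<1$, local minimax points exist again and are almost surely dense among such points. Finally, under Property A we find the limiting survival probability for every $\nu\notin\{1,2\}$. For $1<\nu<2$ it is zero, one, or a Gaussian orthant probability indexed by the outer constraints that violate strict complementarity.

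**Key words:** constrained minimax optimization, local minimax point, Jacobian uniqueness condition, Property A, Matérn field, Cameron–Martin formula.

**AMS subject classification:** 90C31, 90C47, 60G60

## 1 Introduction

Consider the constrained minimax problem
$$\min_{x\in\Phi}\max_{y\in Y(x)}f(x,y),\tag{1.1}$$
where
$$\Phi=\{x\in\mathbb R^n:H(x)=0,\ G(x)\le0\},\qquad Y(x)=\{y\in\mathbb R^m:h(x,y)=0,\ g(x,y)\le0\}.$$
Throughout, $n,m\ge1$, the objective is $\mathcal C^2$, and the constraint mappings are $\mathcal C^\infty$. Any of the constraints may be absent.

**Definition 1.1.** A feasible point $(x^*,y^*)$ is a *local minimax point* if

1. $y^*$ is a local maximizer of $f(x^*,\cdot)$ on $Y(x^*)$;
2. for every neighborhood $U$ of $(x^*,y^*)$, each $x\in\Phi$ close enough to $x^*$ admits $y\in Y(x)$ with $(x,y)\in U$ and $f(x,y)\ge f(x^*,y^*)$.

This is the notion of Jin, Netrapalli and Jordan [11], extended to (1.1) by Dai and Zhang [5]. Their radius function $\eta(\delta)$ is recovered by taking slightly more than the least radius in $y$ that works in condition 2 for all $|x-x^*|\le\delta$. No rate is imposed on $\eta$. The case of a linear rate is studied in [14, 15].

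Dai and Zhang [6] proved that their Jacobian uniqueness condition is preserved by small $\mathcal C^2$ perturbations. They also introduced Property A, which drops outer strict complementarity, and proved that it implies strong regularity of the Karush–Kuhn–Tucker (KKT) system. Generic stability of Stackelberg equilibria under smooth perturbations is treated in [4, 9]. In ordinary minimization the smoothness of the perturbation is irrelevant for existence, since a strict local minimizer survives every uniformly small continuous perturbation of the objective (see [16]). This suggests a question: does a nondegenerate local minimax point survive noise that is rougher than $\mathcal C^2$?

We answer it for a standard model of a random objective, used for instance in robust Bayesian optimization [3]. Put $d=n+m$. Let $W$ be a centered stationary Gaussian field on $\mathbb R^d$ whose spectral density lies between two positive multiples of $(1+|\omega|)^{-2\nu-d}$. The Matérn field of smoothness $\nu$ is the main example. The paths of $W$ are $\mathcal C^j$ for every integer $j<\nu$. Let $({\rm P}_t)$ be Problem (1.1) with objective $f+tW$.

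Suppose that Property A holds at a point where neither player is at a vertex. We prove the following.

| Smoothness | Local minimax points of $({\rm P}_t)$ near that point |
|---|---|
| $0<\nu<1$ | exist almost surely, for every $t\ne0$ |
| $1<\nu<2$ | almost surely do not exist, for every $t\ne0$ |
| $\nu>2$ | exist with probability tending to one as $t\to0$ |

The first two rows are the substance of the paper, and they need no optimality assumption. For example, if $\nu=3/2$, then $x^2-y^2+tW(x,y)$ almost surely has no local minimax point anywhere in the plane. If the constraint $x\ge0$ is added, the probability of having one near the origin tends to $1/2$.

The reason lies in ties between inner maximizers. For $\nu>1$, a tie between two maximizers with opposite slopes in $x$ is robust. For $\nu<2$, such a tie can be inserted at any small scale at bounded Gaussian cost. For $\nu<1$, the noise dominates the slopes and breaks every tie.

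The closest earlier results known to us are the deterministic example without local minimax points in [11], the well-posedness of Baire-generic sup-inf problems [12], and the almost sure uniqueness of the maximizer of a Gaussian process [13]. The last applies to each fixed $x$, whereas the minimizing $x$ is random. Indeed, uniqueness fails there when $1<\nu<2$. Our proof uses Ekeland points [8] and the multivalued map principle of probabilistic combinatorics (see [7]).

Section 2 straightens the constraints and collects Gaussian estimates. Section 3 localizes the inner maximizers, uniformly in $x$. Section 4 proves the existence and nonexistence results. Section 5 computes the survival probability under Property A, and Section 6 concludes.

**Notation.** We write $z=(x,y)$ and $\langle\omega\rangle=1+|\omega|$, and $\mathbf B_r(z)$ is a closed ball. A feasible point is *regular* if the linear independence constraint qualification holds at $x$ for $\Phi$ and at $y$ for $Y(x)$. At a regular point, $x$ is a *vertex* if $n$ constraints of $\Phi$ are active, and $y$ is a *vertex* if $m$ constraints of $Y(x)$ are active. Equalities count as active. Constants $C$ are deterministic and may change from line to line. All events below are analytic or co-analytic sets, hence measurable for the completed law.

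## 2 Local Coordinates and Gaussian Estimates

Fix a regular point $z_0$. Complete $H$ and the active components of $-G$ to a coordinate system in $x$. Complete $h$ and the active components of $-g$ to a coordinate system in $y$, depending smoothly on $x$. This gives a smooth local diffeomorphism $\Psi$ from the new coordinates to the old ones, with $\Psi(0)=z_0$.

The $x$-component of $\Psi$ does not depend on $y$, so Definition 1.1 is invariant under $\Psi$. Near $0$, the feasible set becomes a product of copies of $\{0\}$, $[0,\infty)$ and $\mathbb R$. We keep the letters $x,y$ for the new coordinates.

Fix a small closed cube $\Omega$ centered at $0$, of diameter at most one, and put
$$F_0=f\circ\Psi,\qquad V=tW\circ\Psi,\qquad F=F_0+V.$$
A *box* is a set $X\times Y\subset\Omega$ of feasible points, where $X$ and $Y$ are products of compact, possibly degenerate, intervals. Its value function is $\varphi(x)=\max_{y\in Y}F(x,y)$. A *minimizer* is a minimizer of $\varphi$ on $X$. A *maximizer at $x$* is a maximizer of $F(x,\cdot)$ on $Y$.

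**Lemma 2.1.** *Let $x^*$ be a minimizer and $y^*$ the only maximizer at $x^*$. If the box is a neighborhood of $(x^*,y^*)$ in the feasible set, then $(x^*,y^*)$ is a local minimax point.*

**Proof.** By compactness, maximizers $y(x)$ tend to $y^*$ as $x\to x^*$. Moreover, $F(x,y(x))=\varphi(x)\ge F(x^*,y^*)$. $\square$

Until the end of Section 4, $t\ne0$ is fixed and $\nu\in(0,1)\cup(1,2)$. Let $\gamma$ be the fractional part of $\nu$, and fix $\kappa$ with
$$\gamma/2<\kappa<\min\{\gamma,\,1-\gamma/2\}.$$
The two ranges of $\nu$ are treated together with the following conventions.

- If $\nu<1$, put $F'=F$, $\mathbb B=\mathcal C(\Omega)$ and $\beta=\kappa$.
- If $\nu>1$, put $F'=\nabla F$, $\mathbb B=\mathcal C^1(\Omega)$ and $\beta=1$.

The prime has the same meaning on $F_0$ and $V$. In both cases $s:=\nu-\beta\in(0,1)$, and $|y-y'|^\beta$ is a metric. We regard $V$ as a random element of $\mathbb B$.

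We use two standard facts [1, 2]. The Borell–TIS inequality says that an almost surely finite supremum $S$ of centered Gaussian variables with variances at most $\sigma^2$ satisfies $\mathbb P(S>\mathbb ES+u)\le e^{-u^2/2\sigma^2}$ for $u>0$.

Next, the Cameron–Martin space of $W$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, up to an equivalent norm. If $w=\tilde w\circ\Psi$ on $\Omega$, with $\tilde w$ in this space, then $w$ has Cameron–Martin norm $\|w\|_*\le C\|\tilde w\|_{H^{\nu+d/2}}$ for $V$. There are jointly Gaussian centered variables $\ell_w$, linear in $w$ and of variance $\|w\|_*^2$, such that
$$\mathbb P(V\in S+w)=\mathbb E\big[\mathbf 1_S(V)\exp(-\ell_w-\|w\|_*^2/2)\big].\tag{2.1}$$
We write $\mathbb P(S)$ for $\mathbb P(V\in S)$.

The next lemma is a simple case of the atomic estimates in [10].

**Lemma 2.2.** *Let $\mathcal A\subset\mathcal C_c^\infty(\mathbb R^d)$ be finite, and let*
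$$w(z)=\sum_{i=1}^Iq_i\,\rho_i^\nu\,a_i\big((z-z_i)/\rho_i\big),\qquad a_i\in\mathcal A,\quad|q_i|\le1.$$
*Suppose that the $\rho_i\le1$ are powers of two, none occurring more than $M$ times. Then $\|w\|_*^2\le C_{\mathcal A}MI$.*

**Proof.** For $c>0$ put $\Lambda_c(r)=\min\{r^c,r^{-c}\}$. The sum $\sum_i\Lambda_c(\rho_i\langle\omega\rangle)$ is at most $CM$, and each term has integral at most $C$ against $\langle\omega\rangle^{-d}d\omega$. Hence
$$\int\Big(\sum_i\Lambda_c(\rho_i\langle\omega\rangle)\Big)^2\langle\omega\rangle^{-d}\,d\omega\le CMI.\tag{2.2}$$

Multiply the $i$th term of $w$ by a fixed cutoff equal to one on $\Omega$, and compose with $\Psi^{-1}$. The result has support of diameter at most $C\rho_i$, and its derivatives of order $j$ are bounded by $C_j\rho_i^{\nu-j}$. Its Fourier transform is therefore bounded by $C_j\rho_i^{\nu+d}(1+\rho_i|\omega|)^{-j}$ for every $j$, and so by $C\langle\omega\rangle^{-\nu-d}\Lambda_1(\rho_i\langle\omega\rangle)$. Now apply (2.2). $\square$

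Let $b\ge8$ be a power of two, to be chosen in Section 3, and put $\varepsilon_k=b^{-k}$. We call $k$ a *level*. A *$k$-cube* is a half-open cube of the grid $\varepsilon_k\mathbb Z^d$ that meets $\Omega$.

An *$(M,K)$-chain* consists of a set $J\subset\{0,\dots,K\}$ and, for each $k\in J$, a nonempty family of at most $M$ $k$-cubes. Each cube must lie in a cube of the preceding family. Choosing the families in order shows that
$$\#\{(M,K)\text{-chains}\}\le(C_Mb^{dM})^K.\tag{2.3}$$

We measure the oscillation around $z\in\Omega$ at level $k$ by
$$T_k(z)=\sup_{z_1\ne z_2\in\Omega}\frac{|F'(z_1)-F'(z_2)|}{\varepsilon_k^{\gamma/2}\,|z_1-z_2|^{\gamma/2}\,\big(1+(|z_1-z|+|z_2-z|)/\varepsilon_k\big)^{\kappa}}.$$

**Lemma 2.3.** *We have $\mathbb ET_k(z)\le C$. Moreover, given $b$ and $M$, there is $A\ge1$ with the following property. Almost surely, for all large $K$ and every $(M,K)$-chain, all but at most $K/4$ levels $k\in J$ satisfy $T_k\le A$ on every cube of their family.*

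**Proof.** Since $F_0'$ is Lipschitz and $\kappa>\gamma/2$, the contribution of $F_0$ to $T_k$ is bounded. We may thus replace $F$ by $V$.

In the spectral representation of $W$, each component of $V'(z_1)-V'(z_2)$ has an integrand bounded by
$$C\langle\omega\rangle^{\nu-\gamma}\min\{1,\langle\omega\rangle|z_1-z_2|\}.\tag{2.4}$$
Its variance is therefore at most $C|z_1-z_2|^{2\gamma}$. By Kolmogorov's chaining estimate, the $\gamma/2$-Hölder seminorm of $V'$ on $\Omega\cap\mathbf B_R(z)$ has expectation at most $CR^{\gamma/2}$. Summing over $R=2^j\varepsilon_k$ gives
$$\mathbb ET_k(z)\le C\sum_{j\ge0}2^{j(\gamma/2-\kappa)}\le C.$$

The quantity $T_k(z)$ is the supremum of a family of centered Gaussian variables. The minimum in (2.4) is bounded by its second argument raised to the power $\gamma/2$, and also to the power $\gamma/2+\kappa$. Hence each variable in the family has an integrand bounded by
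$$C\langle\omega\rangle^\nu\Lambda_c(\varepsilon_k\langle\omega\rangle),\qquad c=\min\{\gamma/2,\ \kappa-\gamma/2\}.$$

Fix a point $z_Q\in Q\cap\Omega$ in each cube $Q$. For a given chain, the sum of $T_k(z_Q)$ over all its cubes has mean at most $CMK$. By (2.2), it is a supremum of centered Gaussian variables with variances at most $CM^2K$.

The Borell–TIS inequality, (2.3) and the Borel–Cantelli lemma now give a constant $A_0$ such that, almost surely, all these sums are at most $A_0K$ for large $K$. At most $K/4$ levels can then contain a cube with $T_k(z_Q)>4A_0$. Finally, $T_k\le CT_k(z_Q)$ on $Q\cap\Omega$. $\square$

## 3 Localization of the Inner Maximizers

Fix a box $X\times Y$. To lower the value function near $x$, one must lower every competing inner maximizer. We show that at most scales there are only boundedly many competitors, simultaneously for all $x$. Define the Ekeland sets
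$$D_k(x)=\{y\in Y:\ F(x,y')\le F(x,y)+\varepsilon_k^s|y-y'|^\beta\ \text{ for all }y'\in Y\}.$$
They decrease with $k$ and contain all maximizers at $x$.

**Lemma 3.1.** *There are $b$ and $M$ with the following property. Almost surely, for all large $K$ and all $x\in X$, at least $K/2$ levels $k\in\{1,\dots,K\}$ are such that $\{x\}\times D_k(x)$ meets at most $M$ $k$-cubes.*

**Proof.** Put $q=\lceil4/\gamma\rceil$ and fix an integer $N$ with $sN/4\ge qn+2$. The base $b$ is chosen last. The constants $C$ and $C_N$ do not depend on $b$ or $K$.

*Step 1: reduction to one value of $x$.* Fix $K$ and $\bar x\in X$. Write $\bar F=F(\bar x,\cdot)$ and
$$\bar D_k=\{y\in Y:\ \bar F(y')\le\bar F(y)+\varepsilon_k^s(|y-y'|^\beta+\varepsilon_k^\beta)\ \text{ for all }y'\in Y\}.$$
Call $k\in\{1,\dots,K\}$ *crowded* if $\bar D_k$ cannot be covered by $N$ balls of radius $4N\varepsilon_{k-1}$. We shall prove that
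$$\mathbb P(\text{at least }K/2\text{ levels are crowded})\le2b^{-(qn+1)K}.\tag{3.1}$$

This suffices. Almost surely $F$ is $\gamma/2$-Hölder. So for large $K$ we have $D_k(x)\subset\bar D_k$ whenever $k\le K$ and $|x-\bar x|\le b^{-qK}$. The set $X$ has a $b^{-qK}$-net with at most $Cb^{qnK}$ points. The Borel–Cantelli lemma then gives the assertion with $M=N(8Nb+2)^m$.

*Step 2: selection of near ties.* We construct points $p_0,p_1,\dots,p_I\in Y$. Whenever a maximizer is needed, we take the lexicographically first one. Let $p_0$ maximize $\bar F$. For $i\ge1$, let $r_i$ be the distance from $p_i$ to the set of its predecessors.

The construction runs through the stages $k=K,K-1,\dots,1$. During stage $k$, call $p_i$ *separated* if $i\ge1$ and $r_i\ge\varepsilon_{k-1}$. If $k$ is crowded, we add separated points by the rule below until there are $N$ of them. Otherwise we add nothing. Let $k_i$ be the stage at which $p_i$ is added.

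The threshold increases from one stage to the next, so there are never more than $N$ separated points. Thus $I\le NK$. Also, each interval $[\varepsilon_j,\varepsilon_{j-1})$ contains at most $N$ of the $r_i$, because all the corresponding points are present and separated at the end of stage $j+1$. Following nearest predecessors, and using $\sum_{j\ge k}N\varepsilon_{j-1}\le2N\varepsilon_{k-1}$, we obtain:
$$\text{during stage }k,\text{ each point is within }2N\varepsilon_{k-1}\text{ of }p_0\text{ or of a separated point.}\tag{3.2}$$

Here is the rule. Suppose that $k$ is crowded and that fewer than $N$ of $p_1,\dots,p_{i-1}$ are separated. By (3.2), some $y\in\bar D_k$ is at distance $r>2N\varepsilon_{k-1}$ from $\{p_0,\dots,p_{i-1}\}$. Choose a power of two $\rho_i\in(r/8,r/4]$. Choose a point $c_i$ of the grid $(6^{-1/\beta}\rho_i/\sqrt m)\mathbb Z^m$ with $|c_i-y|^\beta\le\rho_i^\beta/6$. Let $p_i$ maximize
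$$\bar F(\cdot)-2\varepsilon_k^s|\cdot-c_i|^\beta\quad\text{on }Y.\tag{3.3}$$

Comparing $p_i$ with $y\in\bar D_k$ gives $|p_i-c_i|^\beta\le3|y-c_i|^\beta+\varepsilon_k^\beta$. For large $b$ this is at most $\rho_i^\beta$, since $\rho_i>b\varepsilon_k/4$. Consequently,
$$|p_i-c_i|\le\rho_i,\qquad3\rho_i<{\rm dist}(c_i,\{p_0,\dots,p_{i-1}\})\le9\rho_i,\qquad2\rho_i\le r_i\le10\rho_i.\tag{3.4}$$
Also $r_i\ge r/2\ge\varepsilon_{k-1}$, so the new point is separated.

By (3.3), $\bar F(y')\le\bar F(p_i)+2\varepsilon_{k_i}^s|y'-p_i|^\beta$ for all $y'\in Y$. Every predecessor of $p_i$ satisfies such an inequality with a coefficient that is no larger. Hence a nearest predecessor $p_j$ satisfies
$$|\bar F(p_i)-\bar F(p_j)|\le20\,\varepsilon_{k_i}^s\rho_i^\beta.\tag{3.5}$$

Write $\rho_i=2^{e_i}\varepsilon_{k_i}$, where $e_i$ is a positive integer. Call $(k_i,e_i)_{i\le I}$ the *type* of the construction, and put $e=\sum_ie_i$.

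Let $n_i$ be the number of stages at whose end $p_i$ is present and separated. Then $n_i\le\log_b(r_i/\varepsilon_{k_i})\le n_i+1$. Moreover, $\sum_in_i$ is at most $NK$ and at least $N$ times the number of crowded levels. By (3.4),
$$2^e\le b^{2NK},\qquad\text{and}\qquad2^e\ge10^{-NK}b^{NK/2}\ \text{ if at least }K/2\text{ levels are crowded}.\tag{3.6}$$

*Step 3: breaking the ties.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $\mathbf B_1(0)$ and vanishes outside $\mathbf B_3(0)$. For integers $0\le\tau_i<2^{se_i}$, define the shift
$$w(z)=-\sum_{i=1}^I50\,\tau_i\,\varepsilon_{k_i}^s\rho_i^\beta\,\psi\big((z-(\bar x,c_i))/\rho_i\big).$$
There are at least $2^{se}$ choices of $(\tau_i)$. The $i$th coefficient is at most $50\rho_i^\nu$. By (3.4) and the bound on the number of $r_i$ in each interval, each value of $\rho_i$ occurs at most $2N$ times. Lemma 2.2 gives $\|w\|_*^2\le C_NK$.

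We claim that, given the type and $V+w$, there are at most $(CN)^{NK}$ possibilities for $(c_i,\tau_i)_{i\le I}$. All terms of $w$ are nonpositive, and by (3.4) the $i$th term vanishes at the predecessors of $p_i$. Thus $p_0$ is still the first maximizer of $\bar F+w(\bar x,\cdot)$.

Suppose that $c_j,\tau_j,p_j$ are known for $j<i$. Subtract the known terms of $w$, and call the resulting function of $y$ $\bar F_i$. By (3.2) and (3.4), the grid point $c_i$ lies within $17\rho_i$ of one of at most $N$ known points. This leaves at most $CN$ choices for $c_i$.

On $Y\cap\mathbf B_{\rho_i}(c_i)$, the $i$th term of $w$ is constant. The later terms are nonpositive and vanish at $p_i$. Hence $p_i$ is the first maximizer of $\bar F_i-2\varepsilon_{k_i}^s|\cdot-c_i|^\beta$ on this set, and so it is determined. For a nearest predecessor $p_j$, (3.5) gives
$$\big|\bar F_i(p_j)-\bar F_i(p_i)-50\,\tau_i\,\varepsilon_{k_i}^s\rho_i^\beta\big|\le20\,\varepsilon_{k_i}^s\rho_i^\beta.$$
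This determines $\tau_i$ and proves the claim.

*Step 4: the total number of shifts.* At most $b^{C_NK}$ shifts can arise as $V$ varies. Indeed, there are at most $(N+1)^K$ sequences $(k_i)$. By (3.6), there are at most $b^{2NK}$ sequences $(e_i)$, and then at most $b^{3NK}$ sequences $(\tau_i)$.

To count the centers, consider the $(k-1)$-cubes containing the points $(\bar x,p_i)$ present at the end of stage $k$. By (3.2), these families form a chain with at most $C_N$ cubes per level. By (2.3), there are at most $b^{C_NK}$ such chains. Given the chain and the type, each $c_i$ has at most $C_N$ choices, since $\varepsilon_{k_i-1}\le4\rho_i$.

A Gaussian tail bound now gives an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le b^{-(qn+1)K}$, on which $\ell_w\le C_NK\sqrt{\log b}$ for all these shifts.

*Step 5: proof of (3.1).* Fix a type. For $\mathbf c=(c_i)$, let $S_{\mathbf c}$ be the set of $V\in\mathcal G$ for which the construction can produce this type and these centers. By (2.1) and Step 3,
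$$2^{se}\exp\big(-C_NK\sqrt{\log b}\big)\sum_{\mathbf c}\mathbb P(S_{\mathbf c})\le\sum_{\mathbf c,\tau}\mathbb P(S_{\mathbf c}+w)\le(CN)^{NK}.$$
The sum of $2^{-se/2}$ over all types is at most $C_N^K$. Bound the remaining factor $2^{-se/2}$ by (3.6). We obtain
$$\mathbb P(\mathcal G\text{ holds and at least }K/2\text{ levels are crowded})\le\exp\big(C_NK\sqrt{\log b}\big)\,b^{-sNK/4}.$$
For large $b$, the right side is at most $b^{-(qn+1)K}$. This proves (3.1). $\square$

Fix these $b$ and $M$, and take $A$ from Lemma 2.3.

**Definition 3.1.** A level $k$ is *good for $x$* if $\{x\}\times D_k(x)$ meets at most $M$ $k$-cubes and $T_k\le A$ on this set.

**Proposition 3.1.** *Almost surely, for all large $K$ and all $x\in X$, at least $K/4$ levels in $\{1,\dots,K\}$ are good for $x$. In particular, almost surely there are at most $M$ maximizers at every $x\in X$.*

**Proof.** The sets $D_k(x)$ are nested, so the cubes supplied by Lemma 3.1 form an $(M,K)$-chain. Apply Lemma 2.3. For the last assertion, $M+1$ distinct maximizers would lie in distinct $k$-cubes for all large $k$. $\square$

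## 4 Existence and Nonexistence of Local Minimax Points

The following proposition shows that the two ranges of $\nu$ behave in opposite ways.

**Proposition 4.1.** *Fix a box $X\times Y$.*

*(a) If $0<\nu<1$, then almost surely there is exactly one maximizer at every minimizer.*

*(b) If $1<\nu<2$, then almost surely there is no minimizer $x^*$ with exactly one maximizer $y^*$ such that some coordinate of $x^*$ and some coordinate of $y^*$ are interior to their intervals.*

**Proof.** For (a), fix disjoint compact sets $Y^1,Y^2\subset Y$. Let $E\subset\mathbb B$ be the set of $V$ for which some minimizer has a maximizer in each of them. Countably many such pairs suffice. For (b), we may assume that the two coordinates are $x_1$ and $y_1$, and we let $E$ be the set of $V$ for which such a pair $(x^*,y^*)$ exists. In both cases we must prove $\mathbb P(E)=0$.

Take $V\in E$, a minimizer $x^*$ witnessing this, and a large level $k$ that is good for $x^*$. We construct a shift $w$ with $V+w\notin E$.

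In Steps 1–4 we replace $F(z)$ by $\varepsilon_k^{-\nu}F(\varepsilon_kz)$ and dilate all sets accordingly. Put $D=D_k(x^*)$ and $v=\varphi(x^*)$. Write $\varphi_w$ for the value function of $F+w$.

*Step 1: the competitors.* Let $p\in D$, $y\in Y$ and $x\in X$ with $|x-x^*|\le1$. The bound $T_k(x^*,p)\le A$ gives
$$|F(x,y)-F(x^*,y)|\le2A|x-x^*|^{\gamma/2}(1+|y-p|^\beta)\qquad\text{if }\nu<1,\tag{4.1}$$
$$|\nabla F(x,y)-\nabla F(x^*,p)|\le A(2+|y-p|)\qquad\text{if }\nu>1.\tag{4.2}$$
In either case,
$$|F(x,y)-F(x^*,y)-F(x,p)+F(x^*,p)|\le4A|x-x^*|^{\gamma/2}(1+|y-p|^\beta).$$

Fix $r_0\in(0,1)$ with $4Ar_0^{\gamma/2}\le1/2$. We claim that
$$|x-x^*|\le r_0\ \text{ and }\ F(x,y)\ge\varphi(x)-1\quad\Longrightarrow\quad{\rm dist}(y,D)\le3^{1/\beta}.\tag{4.3}$$
Indeed, a maximizer $p$ of $F(x^*,\cdot)-|\cdot-y|^\beta$ on $Y$ belongs to $D$, and
$$|p-y|^\beta\le F(x^*,p)-F(x^*,y)\le1+\tfrac12(1+|p-y|^\beta).$$

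Define
$$Z=\{y\in Y:\ F(x,y)\ge\varphi(x)-\tfrac14\ \text{ for some }x\in X\cap\mathbf B_{r_0/4}(x^*)\},$$
$$\mathcal L=\{l\in\mathbb Z^m:\ {\rm dist}(l,Z)\le2\sqrt m\}.$$
By (4.3), $\mathcal L$ has a bounded number of elements.

Fix a smooth $\chi\ge0$ supported in $\mathbf B_{\sqrt m}(0)$ whose integer translates sum to one. Then $\chi_{\mathcal L}:=\sum_{l\in\mathcal L}\chi(\cdot-l)$ equals one within distance one of $Z$. Fix also a smooth $\zeta:\mathbb R^n\to[0,1]$ that equals one on $\mathbf B_2(0)$ and vanishes outside $\mathbf B_3(0)$.

Let $\theta\le r_0/16$ be a small constant with $1/\theta\in2\pi\mathbb N$. It will not depend on $k$ or $V$. Choose $c\in(\theta/(4\sqrt n))\mathbb Z^n$ with $|c-x^*|\le\theta/4$, and write $u=(x-c)/\theta$.

Both shifts below vanish for $|u|\ge3$ and satisfy $|w|\le1/8$. Therefore,
$$\text{for }|x-x^*|\le4\theta,\text{ all maximizers of }F(x,\cdot)\text{ and of }(F+w)(x,\cdot)\text{ lie in }Z.\tag{4.4}$$

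*Step 2: breaking a tie when $\nu<1$.* Put $\mathcal L'=\{l\in\mathcal L:{\rm dist}(l,Y^2)\le\sqrt m\}$ and
$$w(x,y)=-\tfrac1{16}\,\zeta(u)\,\big(\chi_{\mathcal L}(y)+\chi_{\mathcal L'}(y)\big).$$
We have $\chi_{\mathcal L'}=1$ on $Z\cap Y^2$. For large $k$, we also have $\chi_{\mathcal L'}=0$ on $Y^1$. By (4.1) and (4.3), we can fix $\theta$ so that
$$|F(x,y)-F(x^*,y)|\le\tfrac1{100}\qquad\text{for }y\in Z,\ |x-x^*|\le4\theta.$$

By (4.4), $\varphi_w(x^*)\le v-1/16$. For $|u|\ge3$ we have $\varphi_w=\varphi\ge v$. Hence any minimizer $x'$ of $\varphi_w$ has $|u'|<3$, where $u'=(x'-c)/\theta$. Testing with a maximizer at $x^*$ that lies in $Y^1$ gives
$$v-\tfrac1{16}\ge\varphi_w(x')\ge v-\tfrac1{100}-\tfrac1{16}\zeta(u').$$
Thus $\zeta(u')>1/2$. For $y\in Z\cap Y^2$, it follows that
$$(F+w)(x',y)\le v+\tfrac1{100}-\tfrac18\zeta(u')<\varphi_w(x').$$
By (4.4), no maximizer at $x'$ lies in $Y^2$. So $V+w\notin E$.

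*Step 3: creating a tie when $\nu>1$.* Since $y^*$ is the only maximizer at $x^*$, the set $Z$ shrinks to $y^*$ in the original scale as $k\to\infty$. So for large $k$, all points within distance four of $Z$, and all points within distance one of $x^*$, have first coordinates interior to the respective intervals. Put
$$\Sigma=\{(x,y)\in X\times Y:\ |x-x^*|\le1,\ {\rm dist}(y,Z)\le1\}.$$

If $p\in D$ is within distance three of $Z$, then $|\partial_{y_1}F(x^*,p)|\le1$ by the definition of $D$. Hence (4.2) and (4.3) give
$$|\partial_{y_1}F|\le7A\quad\text{on }\Sigma.$$
They also show that the values of $|\partial_{x_1}F|$ on $\Sigma$ lie in $M$ intervals of length $L=2A(8+\sqrt m)$, one for each cube meeting $D$.

Consider the $M+1$ numbers $\sigma=100\cdot4^jL$, $j=0,\dots,M$. The intervals $[\sigma/2,\sigma]$ are more than $L$ apart. So one of these numbers satisfies
$$|\partial_{x_1}F|\notin[\sigma/2,\sigma]\quad\text{on }\Sigma.\tag{4.5}$$
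Write $u=(u_1,u_\perp)$ and set
$$P(u,\vartheta)=\zeta(u)\big(-1+|u_\perp|^2+u_1\cos\vartheta-\sin^2\vartheta\big),\qquad w(x,y)=\sigma\theta\,\chi_{\mathcal L}(y)\,P(u,y_1/\theta).$$
Fix $\theta$ so small that $|w|\le1/8$ for all $M+1$ values of $\sigma$. The function
$$\bar P(u):=\max_\vartheta P(u,\vartheta)=\zeta(u)\big(-1+|u_\perp|^2+|u_1|\big)$$
is nonnegative for $|u|\ge2$ and less than $-1/2$ for $|u|\le1/4$.

Let $|x-x^*|\le4\theta$. Move the first coordinate of a maximizer of $F(x,\cdot)$ by at most $\pi\theta$, so that $P$ attains $\bar P(u)$. This lowers $F$ by at most $7\pi A\theta\le\sigma\theta/4$. Together with (4.4), this shows that every maximizer $y$ of $(F+w)(x,\cdot)$ satisfies
$$\varphi(x)+\sigma\theta\big(\bar P(u)-\tfrac14\big)\le\varphi_w(x)\le\varphi(x)+\sigma\theta\,P(u,y_1/\theta).\tag{4.6}$$

In particular, $\varphi_w(x^*)\le v-\sigma\theta/2$. Any minimizer $x'$ of $\varphi_w$ therefore has $|u'|<3$. Then (4.6) gives $\bar P(u')<0$, so in fact $|u'|<2$.

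For any maximizer $y'$ at $x'$, (4.6) also gives $\sin^2(y_1'/\theta)\le1/4$. Hence
$$|\partial_{x_1}w(x',y')|=\sigma|\cos(y_1'/\theta)|\in[\sigma/2,\sigma].$$
By (4.5), $\partial_{x_1}(F+w)(x',y')\ne0$. If $y'$ were the only maximizer, Danskin's theorem would identify this number with $\partial_{x_1}\varphi_w(x')$. That derivative vanishes, because $x'$ is a minimizer and $x_1'$ is interior. So $V+w\notin E$.

*Step 4: bounded multiplicity.* Given $k$ and the function $F+w$, only boundedly many shifts $w$ can have produced it. To see this, fix a minimizer $x'$ of $\varphi_w$. Steps 2 and 3 show that $|x'-c|<3\theta$, which leaves boundedly many choices for $c$. The set
$$Z'=\{y\in Y:\ (F+w)(x,y)\ge\varphi_w(x)-\tfrac12\ \text{ for some }x\in X\cap\mathbf B_{r_0/2}(x')\}$$
depends only on $F+w$ and $x'$.

Since $|w|\le1/8$ and $|x'-x^*|\le r_0/4$, we have $Z\subset Z'$. For the same reasons, (4.3) places $Z'$ within distance $3^{1/\beta}$ of $D$. Hence only boundedly many lattice points lie within $2\sqrt m$ of $Z'$, and $\mathcal L$ is a subset of them. Finally, $\sigma$ has $M+1$ possible values.

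*Step 5: conclusion.* Return to the original scale and write $w=w_k$. This shift is a sum of boundedly many terms as in Lemma 2.2, with $\rho_i=\varepsilon_k$ and a fixed finite set $\mathcal A$. In Step 3 this uses $1/\theta\in2\pi\mathbb N$. Thus $\|w_k\|_*\le C$ and $\|w_k\|_{\mathbb B}\le\delta_k$, for a deterministic sequence $\delta_k\to0$.

The cubes meeting $\{x^*\}\times D_k(x^*)$ at good levels form a chain, and they leave boundedly many possibilities for each $w_k$. By (2.3), at most $e^{CK}$ signed sums $\sum_{k\le K}\pm w_k$ can arise. Each has squared norm at most $CK$, by Lemma 2.2. A Gaussian tail bound and the Borel–Cantelli lemma give a constant $A'$ such that, almost surely,
$$\sum_{k\le K}|\ell_{w_k}|\le A'K$$
for all large $K$ and all such choices. By Proposition 3.1, for almost every $V\in E$, the levels at which the construction applies and $\ell_{w_k}\le8A'$ have lower density at least $1/8$.

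Let $\mathcal K\subset E$ be compact, and let $\mathcal K^\delta$ be its closed $\delta$-neighborhood in $\mathbb B$. Let $S_{k,w}$ be the set of $V\in\mathcal K$ for which the construction at level $k$ can produce $w$, with $\ell_w\le8A'$. Put $S_k=\bigcup_wS_{k,w}$.

The sets $S_{k,w}+w$ lie in $\mathcal K^{\delta_k}\setminus\mathcal K$. By Step 4 they have bounded overlap. Formula (2.1) therefore gives
$$\mathbb P(S_k)\le C\sum_w\mathbb P(S_{k,w}+w)\le C\,\mathbb P(\mathcal K^{\delta_k}\setminus\mathcal K)\longrightarrow0.$$
On the other hand, Fatou's lemma gives
$$\tfrac18\,\mathbb P(\mathcal K)\le\liminf_{K\to\infty}\frac1K\sum_{k\le K}\mathbb P(S_k).$$
Hence $\mathbb P(\mathcal K)=0$, and $\mathbb P(E)=0$ by inner regularity. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let $f$ be any $\mathcal C^2$ objective and let $t\ne0$.*

*(a) If $0<\nu<1$, then almost surely the regular local minimax points of $({\rm P}_t)$ are dense in the set of regular feasible points.*

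*(b) If $1<\nu<2$, then almost surely, at every regular local minimax point $(x,y)$ of $({\rm P}_t)$, at least one of $x$ and $y$ is a vertex. In particular, an unconstrained problem almost surely has no local minimax point.*

**Proof.** We start with (b). Countably many charts cover the regular points. Almost surely, Propositions 3.1 and 4.1 hold for all boxes with rational endpoints in these charts.

Let $(x^*,y^*)$ be a regular local minimax point. Choose a rational box that is a neighborhood of it in the feasible set and on which $y^*$ is a maximizer at $x^*$. There are finitely many maximizers, so we can shrink $Y$ until $y^*$ is the only one. By Definition 1.1, we can then shrink $X$ until $x^*$ is a minimizer. If neither $x^*$ nor $y^*$ is a vertex, each has an interior coordinate. This contradicts Proposition 4.1(b).

For (a), it suffices to treat one regular point $z_0$ and one small neighborhood $U$ of it. Use the chart at $z_0$. Let $\mathcal K$ be a compact set of paths $V$ for which $U$ contains no local minimax point. Choose $a\in\mathcal C_c^\infty(\mathbb R^d)$ equal to $|x|^2-|y|^2$ on $[-1,1]^d$. For $R>0$, put
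$$w_k(z)=R\,\varepsilon_k^\nu\,a(z/\varepsilon_k).$$

Consider the box of feasible points in $[-\varepsilon_k,\varepsilon_k]^d$. Let $S_k$ be the set of $V\in\mathcal K$ for which $F$ oscillates by at most $R\varepsilon_k^\nu/4$ on this box. Since $\mathbb ET_k(0)\le C$, we have $\mathbb P(\mathcal K)\le\mathbb P(S_k)+C/R$.

Let $V\in S_k$. Comparison with $y=0$ and $x=0$ shows that every maximizer and every minimizer for $F+w_k$ has norm at most $\varepsilon_k/2$. By Proposition 4.1(a) and Lemma 2.1, for large $k$ almost every path in $S_k+w_k$ has a local minimax point in $U$. So, up to a null set, $S_k+w_k\subset\mathcal K^{\delta_k}\setminus\mathcal K$, where $\delta_k=\|w_k\|_{\mathbb B}\to0$.

By (2.1), the Cauchy–Schwarz inequality and Lemma 2.2,
$$\mathbb P(S_k)\le e^{\|w_k\|_*^2/2}\,\mathbb P(S_k+w_k)^{1/2}\longrightarrow0.$$
Thus $\mathbb P(\mathcal K)\le C/R$ for every $R$. Inner regularity completes the proof. $\square$

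## 5 Survival Probability under Property A

We recall Property A from [6, Definition 4.2], in the form given by the value function formulas of [6, Proposition 2.1].

**Definition 5.1.** Problem (1.1) satisfies *Property A* at $z^*=(x^*,y^*)$ if the following hold.

1. The point $y^*$ is a KKT point of the inner problem at $x^*$, with linear independence, strict complementarity and the second-order sufficient condition. The inner problem then has a $\mathcal C^2$ local value function near $x^*$.
2. The point $x^*$ is a KKT point for minimizing this function on $\Phi$, with linear independence and the strong second-order sufficient condition.

Let $v^*$ be the multiplier of $G$, and put $I_0=\{i:G_i(x^*)=0=v_i^*\}$. The Jacobian uniqueness condition of [6] is the case $I_0=\emptyset$.

Use the chart at $z^*$. Let $x^a$ and $y^a$ be the coordinates given by the active inequalities, and let $y^f$ be the unconstrained inner coordinates. Property A gives
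$$\nabla_{y^a}F_0(0)<0,\qquad\nabla_{y^f}F_0(0)=0,\qquad B:=\nabla^2_{y^fy^f}F_0(0)\prec0,\qquad\partial_{x_i^a}F_0(0)=v_i^*.$$
For $\nu>1$, put $\widetilde W=W\circ\Psi$ and
$$\Gamma=\nabla_{x^a}\widetilde W(0)-\nabla^2_{x^ay^f}F_0(0)\,B^{-1}\,\nabla_{y^f}\widetilde W(0).$$
This Gaussian vector is centered, and it is nondegenerate because $\nabla W(z^*)$ is.

When $x^*$ is a vertex, $\Gamma$ has a description free of coordinates. It is the derivative at $t=0$ of the outer multipliers under the canonical perturbation $f+t\langle\nabla W(z^*),\cdot\rangle$, with all active constraints held as equalities.

**Theorem 5.1.** *Suppose that Property A holds at $z^*$. Let $U$ be a sufficiently small open neighborhood of $z^*$, and let $p(t)$ be the probability that $({\rm P}_t)$ has a local minimax point in $U$.*

*(a) If $0<\nu<1$, then $p(t)=1$ for every $t\ne0$.*

*(b) If $\nu>2$, then $p(t)\to1$ as $t\to0$.*

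*(c) Let $1<\nu<2$.*

- *If neither $x^*$ nor $y^*$ is a vertex, then $p(t)=0$ for every $t\ne0$.*
- *If $y^*$ is a vertex, then $p(t)\to1$ as $t\to0$.*
- *If $x^*$ is a vertex and $y^*$ is not, then*
$$\lim_{t\downarrow0}p(t)=\mathbb P(\Gamma_i>0\text{ for all }i\in I_0).$$
*This limit is $1$ if $I_0=\emptyset$, is $1/2$ if $|I_0|=1$, and lies strictly between $0$ and $1$ whenever $I_0\ne\emptyset$.*

**Proof.** Feasible points near $z^*$ are regular, and their active sets are contained in those at $z^*$. So (a) and the first case of (c) follow from Theorem 4.1.

Choose a box that is a neighborhood of $0$ in the feasible set and on which, for some $c>0$,
$$\nabla_{y^a}F_0\le-c\ \text{ componentwise},\qquad\nabla^2_{y^fy^f}F_0\preceq-cI.\tag{5.1}$$
By the outer second-order condition, we may assume that $0$ is the only minimizer for $F_0$. We take $U$ so small that its feasible points lie in this box.

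Suppose that $\nu>2$, or that $\nu>1$ and $y^*$ is a vertex. In the latter case there are no coordinates $y^f$. For each sample path and all small $t$, (5.1) holds for $F$ with $c/2$ in place of $c$. There is then exactly one maximizer at each $x$. Minimizers and their maximizers tend to $0$ as $t\to0$, so Lemma 2.1 gives a local minimax point in $U$. Dominated convergence proves (b) and the second case of (c).

In the remaining case, Theorem 4.1(b) shows that for each $t\ne0$, almost surely every local minimax point in $U$ has $x=0$. Fix a sample path and let $t>0$ be small. A local maximizer $y$ of $F(0,\cdot)$ with $y^f$ interior satisfies $y^a=0$ and $\nabla_{y^f}F(0,y)=0$. By (5.1), $|y^f|=O(t)$. Continuity of $\nabla\widetilde W$ then gives, uniformly over such $y$,
$$y^f=-tB^{-1}\nabla_{y^f}\widetilde W(0)+o(t),\qquad\partial_{x_i^a}F(0,y)=v_i^*+t\,\Gamma_i+o(t).$$

Suppose that $\Gamma_i>0$ for all $i\in I_0$. Take a maximizer $y$ at $x=0$, which tends to $0$ with $t$. All the derivatives $\partial_{x_i^a}F(0,y)$ are positive. Hence $F(x,y)\ge F(0,y)$ for feasible $x$ near $0$, and $(0,y)$ is a local minimax point.

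Suppose instead that $\Gamma_i<0$ for some $i\in I_0$. Then $\partial_{x_i^a}F<0$ near any candidate $(0,y)$. For $x\ne0$ near $0$ on the $i$th half-axis and feasible $y'$ near $y$, we get $F(x,y')<F(0,y')\le F(0,y)$. So condition 2 of Definition 1.1 fails.

Almost surely no $\Gamma_i$ vanishes, and dominated convergence gives the formula. $\square$

## 6 Some Concluding Remarks

We have shown that the existence of local minimax points under Gaussian noise changes twice, at $\nu=1$ and at $\nu=2$. In the intermediate range, the Jacobian uniqueness condition gives no protection unless a player is at a vertex. Outer strict complementarity is not needed for strong regularity, but at an outer vertex it decides whether survival is asymptotically certain.

The loss for $1<\nu<2$ cannot be seen from the existence of KKT points. Under Property A the Kojima mapping is a local Lipschitz homeomorphism [6, Theorem 4.1]. For each sample path and small $t$, Brouwer's theorem therefore gives a KKT point of $({\rm P}_t)$ within $O(|t|)$ of $z^*$. Minimizers of the value function on a small box also exist and converge to $x^*$. By Proposition 4.1(b), what is lost is the uniqueness of the inner maximizer at those minimizers.

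The endpoints $\nu=1$ and $\nu=2$ are not covered, because the oscillation estimates acquire logarithmic factors there. We have also not treated points where linear independence fails, or noise in the constraints.
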